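# Freezing Cubes the Condition Number: Tight Worst-Case Bounds for Adaptive Parameter Freezing at a Fixed Learning Rate

Claude

*Autonomous unpublished manuscript*

***Abstract*—Adaptive Parameter Freezing (APF) saves communication in federated learning by giving each parameter its own freezing period. The period grows additively while the parameter looks stable and is halved otherwise. We determine the worst-case cost of this rule with exact gradients, one gradient step per round, and a learning rate that is a fixed fraction of $1/\beta$, where $\beta$ is the smoothness constant. On strongly convex losses of unrestricted dimension and condition number $\kappa$, APF needs $\Theta(\kappa^3)$ rounds to reach a small fixed relative accuracy, whereas full synchronization needs $O(\kappa)$. The best squared gradient norm in $T$ rounds decays as $\Theta(T^{-1/3})$ on convex losses. On non-convex losses it decays as $\Theta(1/\log T)$, already with five parameters. We also obtain tight rates for every slower power-law growth of the periods, and show that every faster one can fail to converge on a non-convex loss.**

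***Index Terms*—Federated learning, parameter freezing, coordinate descent, lower bounds.**

## I. Introduction

Many parameters of a model stop changing long before training ends. Chen et al. [1] exploit this with *Adaptive Parameter Freezing* (APF). A parameter whose recent updates cancel out is neither updated nor transmitted for a period, and is then tested again. Each passed test lengthens the period by one round, and each failed test halves it. A parameter that stays stable is thus transmitted only $\Theta(\sqrt T)$ times in $T$ rounds.

The convergence theorem of [1] assumes that the updates skipped during a freezing period nearly cancel. APF never observes those updates and so cannot enforce this assumption. Two questions follow. What does the controller guarantee by itself? And could the periods grow faster, to save more traffic?

We answer both for exact gradients and a fixed learning rate. Let the period grow like $n^q$ after $n$ passed tests, so that APF is the case $q=1$. Table I lists the results.

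**TABLE I. Worst-case orders.** The two middle columns give $\min_{t\le T}\|\nabla F(\mathbf x_t)\|^2/(\beta\Delta)$, where $\Delta$ is the initial loss gap. The last gives the rounds needed for a small fixed relative accuracy.

| Growth | Transmissions of a stable parameter | Non-convex | Convex | Strongly convex |
|---|---|---|---|---|
| No freezing (classical) | $T$ | $T^{-1}$ | $T^{-1}$ | $\kappa$ |
| $0<q<1$ | $T^{\frac1{1+q}}$ | $T^{-\frac{1-q}{1+q}}$ | $T^{-\frac{2-q}{2+q}}$ | $\kappa^{\frac{2+q}{2-q}}$ |
| $q=1$ (APF) | $T^{1/2}$ | $1/\log T$ | $T^{-1/3}$ | $\kappa^3$ |
| $q>1$ | $T^{\frac1{1+q}}$ | $1$ | not determined | not determined |

We make three contributions:

- Our main result is a lower bound on strongly convex losses (Theorem 3). Its instances trigger the freezing decisions through the actual stability test of [1].
- We prove a matching upper bound that assumes nothing about skipped updates (Theorem 2).
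- We find the exact non-convex rate for every $q>0$ (Theorem 1). Additive increase turns out to be the fastest power law that always finds approximate stationary points.

## II. Background

### A. Parameter Freezing: The Basics

*Assumption 1. (Smoothness.)* The loss $F:\mathbb R^d\to\mathbb R$ has a $\beta$-Lipschitz gradient and a finite infimum $F^\star$. The learning rate $\eta$ is constant, with $0<\eta\beta\le1$.

Write $\mathbf g_t=\nabla F(\mathbf x_t)$, $\mathbf u_t=\mathbf x_{t+1}-\mathbf x_t$, $\delta_t=F(\mathbf x_t)-F^\star$ and $\Delta=\delta_0$. Fix $\alpha,\gamma\in(0,1)$ and $q>0$.

Each parameter $j$ keeps a *level* $n$ and two averages $E,A$. Initially $n=1$, $E=A=0$, and the parameter is *active* in round $0$. In an active round $t$ it does the following.

1. It takes the update $u=-\eta g_t^j$.
2. It sets $E\leftarrow\alpha E+(1-\alpha)u$ and $A\leftarrow\alpha A+(1-\alpha)|u|$.
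3. If $|E|<\gamma A$, it *passes* and $n\leftarrow n+1$. Otherwise it *fails* and $n\leftarrow\lceil n/2\rceil$.
4. It stays frozen until its next active round, $t+\lceil n^q\rceil$.

The stretch between consecutive active rounds is a *gap*. For $q=1$ this is the controller of [1, Sec. IV-B] with the test of [1, Eq. (17)], and $n-1$ is the freezing period. Our conventions are that halved periods are rounded down and that a parameter that has never moved is not stable.

**Notation.** We use the exponents
$$\rho=\frac q{1+q},\qquad \zeta=\frac q{2+q},\qquad \chi=1-2\zeta=\frac{2-q}{2+q}.$$
For APF, $\rho=\frac12$ and $\zeta=\chi=\frac13$. Direct calculation gives
$$\rho(1+\zeta)=2\zeta,\qquad\text{and}\qquad \rho(1-\zeta)\le\chi\ \text{ if } q\le1. \tag{1}$$

The constants $c,C$, and those hidden in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $q,\alpha,\gamma$ and $\eta\beta$. In the upper bounds of Theorems 1 and 2 they depend only on $q$. *Dyadic* means a member of $\{1,2,4,\dots\}$.

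In all proofs we replace $F$ by $\eta F$, so that $\eta=1$ and $\beta\le1$. Smoothness then gives
$$\delta_t-\delta_{t+1}\ge\tfrac12\|\mathbf u_t\|^2. \tag{2}$$

### B. Earlier Analyses and Their Limitations

The analysis in [1] rests on its Assumption 4, which bounds the sum of skipped updates independently of the period. Other analyses of masked training [2], including the recent TimelyFreeze [3], give bounds in terms of the fraction of the gradient that the mask retains. Under APF this fraction can tend to zero.

Freezing is also a form of block coordinate descent. Rates are known for cyclic orders [4] and for orders with bounded gaps [5], and Sun and Ye [6] proved lower bounds for the cyclic order. Closest to our setting is the *quasi-cyclic* order of Tseng and Bertsekas [7], [8], which lets cycle lengths grow as long as their reciprocals have an infinite sum. Our Theorem 1(a) is a quantitative version of their Cauchy–Schwarz argument.

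**What Is Missing.** That argument uses only the longest gap, and it gives APF a logarithmic rate. Lower bounds for a prescribed order do not transfer either, because APF chooses its order from the trajectory. We know of no earlier tight rate for this controller.

## III. Motivating Exploration

This section describes how the periods evolve, and then shows that a large gradient can hide between tests.

### A. Evolution of the Freezing Periods

**Lemma 1.**

*(a) A gap that starts in round $r$ has length $\lesssim(r+1)^\rho$.*

*(b) There is a constant $C_0$ with the following property. If $k\ge1$, $\ell\ge C_0k^\rho$, and a gap longer than $\ell/2$ starts in round $r$, then the parameter's active rounds in $[r-k,r]$ are $\gtrsim\ell$ apart.*

*(c) Suppose a parameter enters an active round $r$ at level 1 and passes every test from then on. By round $t>r$ it has had $\asymp(t-r)^{1-\rho}$ tests, and its current gap has length $\asymp(t-r)^\rho$. A parameter at level $n$ that keeps failing returns to level 1 within $O(n^q)$ rounds.*

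*Proof.* Levels rise by at most one per test. So if a gap has level $n$, at least $n-2$ gaps precede it, and the $i$-th preceding gap has level at least $n-i$. This gives $r+1\gtrsim n^{1+q}$, which is (a).

In (b) we have $n^q>\ell/4$. The preceding $\lfloor n/2\rfloor$ gaps each have length $\gtrsim\ell$. Their total length is $\gtrsim\ell^{1/\rho}$, which exceeds $k$ if $C_0$ is large.

Part (c) follows by summing the gap lengths. ∎

Two observations let us steer the test.

- **Sleep.** The *cancelling update* $-\alpha E/(1-\alpha)$ makes $E=0$. If $A>0$, the parameter passes, and it keeps passing while its updates are zero.
- **Wake.** Since $|E|\le A$, an update with $|u|\ge\frac{\alpha(1+\gamma)}{(1-\alpha)(1-\gamma)}A$ fails. The parameter keeps failing while its updates are zero or have the sign of $u$.

### B. Hiding a Gradient Between Tests

Let $H_T=\sum_{t=0}^T(t+1)^{-2\rho}$. This sum has order $T^{(1-q)/(1+q)}$ for $q<1$, order $\log T$ for $q=1$, and is bounded for $q>1$.

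**Theorem 1 (Non-Convex Losses).** *Let $q>0$.*

*(a) Under Assumption 1, $\min_{t\le T}\|\mathbf g_t\|^2\le C\Delta/(\eta H_T)$.*

*(b) Fix $\eta\beta\in(0,1]$. For every $T$, some loss on $\mathbb R^5$ satisfying Assumption 1 and some starting point give $\min_{t\le T}\|\mathbf g_t\|^2\ge c\beta\Delta/H_T>0$. If $q>1$, a single instance has $\inf_{t\ge0}\|\mathbf g_t\|>0$.*

*Proof.* (a) By Lemma 1(a), there are non-decreasing integers $\tau_t\asymp(t+1)^\rho$ such that every parameter is active somewhere in $[t,t+\tau_t)$. Let $\Pi_s$ project onto the parameters that are never active in $[t,s]$, with $\Pi_{t-1}=I$. Telescoping gives
$$\mathbf g_t=\sum_{s=t}^{t+\tau_t-1}\big[(\Pi_{s-1}-\Pi_s)\mathbf g_s+\Pi_s(\mathbf g_s-\mathbf g_{s+1})\big].$$
Each bracket has norm at most $2\|\mathbf u_s\|$. Hence $\|\mathbf g_t\|^2/\tau_t^2\le(4/\tau_t)\sum_{s=t}^{t+\tau_t-1}\|\mathbf u_s\|^2$.

A given $s$ occurs for at most $\tau_s$ values of $t$, all with $\tau_t\asymp\tau_s$. By (2), $\sum_t\|\mathbf g_t\|^2/\tau_t^2\lesssim\Delta$, which proves (a).

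(b) We prescribe a trajectory and then fit a function to it, in the manner of [9]. Take a small constant $\varepsilon$ and then a large even integer $t_0\ge1/\varepsilon$. Put $v_i=4^it_0$ and $a_t=(t+t_0)^{-\rho}$.

One parameter is a clock, with $z_0=0$ and $z_{t+1}=z_t+a_t$. It fails every test. The other four, $y^1,\dots,y^4$, start at zero and take the update $t_0^{-3}$ in round 0. They form two pairs, which serve the epochs $[v_i,v_{i+1}]$ alternately.

The two parameters serving epoch $i$ take cancelling updates in rounds $v_i/2$ and $v_i/2+b_i$ respectively, where $b_i=\lfloor c_1v_i^\rho\rfloor$ and $c_1$ is small. Each sleeps until its first active round at or after $v_{i+1}$, where it takes the update $v_i^{-3}$. All other updates are zero.

At the end of the sleep, $A\le\alpha^{cv_i^{1-\rho}}$, so that update wakes the parameter. By Lemma 1(c) it is back at level 1 before round $v_{i+2}/2$. A cancelling update is no larger than the preceding nonzero update, so $|u_t^j|\lesssim(t+t_0)^{-3}$ throughout.

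Set $g_t^j=-u_t^j$. During the sleep for epoch $i$, add $\varepsilon v_i^{-\rho}$ times the distance from $t$ to the parameter's nearest active round. The added term vanishes in active rounds, so these derivatives produce the prescribed updates. They satisfy
$$|g_t^j|\lesssim\varepsilon,\qquad |g_{t+1}^j-g_t^j|\lesssim\varepsilon a_t.$$

The two schedules in epoch $i$ differ by a shift of $b_i$, and their gaps after round $3v_i/4$ have length at least $2b_i$. For $t\in[v_i,v_{i+1}]$, the two distances therefore sum to at least $b_i$. So $\max_j|g^j_t|\gtrsim\varepsilon$ for all $t\ge t_0$.

Now define the following functions, taking $G_j$, $Y_j$ and $f'$ constant on $z<0$.

- $G_j$ is piecewise linear with $G_j(z_t)=g_t^j$. Its size and slope are $O(\varepsilon)$.
- $Y_j$ is piecewise cubic with $Y_j(z_t)=y_t^j$ and $Y_j'(z_t)=0$. Since $|u^j_t|\lesssim a_t^2$, both $Y_j'$ and $Y_j''$ are $O(1)$.
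- $f'$ is piecewise linear with $f'(z_t)=-a_t$ for $t\le T$. After $z_T$ it rises with slope $\varepsilon$ to zero and stays there. It is $\varepsilon$-Lipschitz.

Let
$$F(z,\mathbf y)=f(z)+\sum_{j=1}^4\int_z^{z+\sin(y^j-Y_j(z))}G_j(r)\,dr.$$
Every term in the gradient of an integral is a value of $G_j$ times a bounded Lipschitz function. Thus $\nabla F$ is $O(\varepsilon)$-Lipschitz, and we fix $\varepsilon$ so that it is $\beta$-Lipschitz.

For $t\le T$ we have $\nabla F(z_t,\mathbf y_t)=(-a_t,g^1_t,\dots,g^4_t)$, so the algorithm follows the prescribed trajectory. The gradient norm is bounded below by a constant: the clock ensures this before $t_0$, and the pairs ensure it afterwards. Finally, $\Delta\lesssim1+\sum_{t\le T}a_t^2\lesssim H_T$. If $q>1$, this series converges and the construction works with $T=\infty$. ∎

## IV. Convergence Analysis for Convex Losses

Convexity helps because periods grow slowly. Informally, a gradient can change over $k$ rounds only if it is correlated with the motion in those rounds. Under APF, a parameter that moved steadily within the last $k$ rounds has a gap of only $O(\sqrt k)$. If gradients change by $k^e$ in $k$ rounds, this suggests $k^{2e}\approx k^{e/2}\cdot k$, or $e=2/3$. The next proof makes this precise.

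**Theorem 2 (Upper Bound).** *Let $0<q\le1$, let Assumption 1 hold, and let $F$ be convex. For $0\le a<T$,*
$$\eta\sum_{t=a}^{T-1}\|\mathbf g_t\|^2\le C\,T^{2\zeta}\delta_a. \tag{3}$$
*Consequently:*

*(a) $\min_{t<T}\|\mathbf g_t\|^2\le C\Delta/(\eta T^\chi)$.*

*(b) If $F$ is $\mu$-strongly convex, then $\delta_T\le2\Delta\exp(-c\eta\mu T^\chi)$.*

*(c) If $\{F\le F(\mathbf x_0)\}$ lies within distance $R$ of a minimizer, then $\delta_T\le CR^2/(\eta T^\chi)$.*

*Proof.* Let the algorithm run forever. For all integers $t<a$, redefine $\mathbf x_t=\mathbf x_a$, $\mathbf g_t=\mathbf g_a$ and $\mathbf u_t=0$. By (2), $\sum_t\|\mathbf u_t\|^2\le2\delta_a$.

Choose a dyadic $\tau\asymp T^\rho$ that bounds every gap starting before round $T$. Below, $k$ and $\ell$ are dyadic and at most $\tau$. Define
$$\omega(k)^2=\sum_t\|\mathbf g_t-\mathbf g_{t-k}\|^2,\qquad M=\max_{k\le\tau}\frac{\omega(k)^2}{k^{1+\zeta}}.$$
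Both are finite by smoothness. We will show that $M\lesssim\delta_a$.

We first use the classical bisection argument for maximal inequalities [10]. Let $S(\ell)^2=\sum_{j,t}\max_{0\le h\le\ell}(g^j_{t+h}-g^j_t)^2$. Then $S(1)=\omega(1)$. Splitting the range of $h$ in half gives $S(2\ell)\le\sqrt2S(\ell)+\omega(\ell)$. The same holds with time reversed. Since $\zeta>0$, it follows that
$$\sum_{j,t}\max_{|h|\le\ell}(g^j_{t+h}-g^j_t)^2\lesssim M\ell^{1+\zeta}. \tag{4}$$

Next, a convex 1-smooth function satisfies
$$\tfrac12\|\mathbf g_t-\mathbf g_{t-k}\|^2\le F(\mathbf x_{t-k})-F(\mathbf x_t)+\langle\mathbf g_t,\mathbf x_t-\mathbf x_{t-k}\rangle. \tag{5}$$
Let $J_\ell(t)$ be the set of parameters whose last active round $r<t$ satisfies $r\ge a$ and $\ell/2<t-r\le\ell$. Only the sets with $\ell\le k$ contribute to the inner product in (5). For $j\in J_\ell(t)$ we have $g_t^j=-u_r^j+(g_t^j-g_r^j)$, so (4) gives
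$$\sum_t\sum_{j\in J_\ell(t)}(g_t^j)^2\lesssim(\delta_a+M)\ell^{1+\zeta}.$$

Such a parameter is active at most $N_\ell$ times in $[t-k,t)$. We may always take $N_\ell=k$, and Lemma 1(b) allows $N_\ell\lesssim k/\ell$ when $\ell\ge C_0k^\rho$. Hence
$$\sum_t\sum_{j\in J_\ell(t)}(x_t^j-x_{t-k}^j)^2\le2N_\ell k\delta_a.$$

Sum (5) over $t$ and apply Cauchy–Schwarz for each $\ell$:
$$\omega(k)^2\lesssim k\delta_a+k\sqrt{\delta_a(\delta_a+M)}\Big(\sum_{\ell<C_0k^\rho}\ell^{(1+\zeta)/2}+\sum_{\ell\le k}\ell^{\zeta/2}\Big).$$
By (1), the two sums are $O(k^\zeta)$. So $M\lesssim\sqrt{\delta_a(\delta_a+M)}$, and therefore $M\lesssim\delta_a$.

For $a\le t<T$, compare $g^j_t$ with its value in the first active round at or after $t$, which is at most $\tau$ rounds away. By (4),
$$\sum_{t=a}^{T-1}\|\mathbf g_t\|^2\lesssim\tau\delta_a+M\tau^{1+\zeta}\lesssim T^{2\zeta}\delta_a.$$
This proves (3) and (a).

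For (b), insert $\|\mathbf g_t\|^2\ge2\mu\delta_t$ into (3). Up to round $T$, the loss gap then halves every $O(T^{2\zeta}/\mu)$ rounds.

For (c), use $\|\mathbf g_t\|\ge\delta_t/R$ and $\delta_a\le R^2/2$. Halving $\delta_a$ then takes $O(T^{2\zeta}R^2/\delta_a)$ rounds. Summing this geometric series gives $T\lesssim T^{2\zeta}R^2/\delta_T$. ∎

## V. A Matching Lower Bound

**Theorem 3 (Lower Bound).** *Fix $0<q\le1$, $\alpha,\gamma\in(0,1)$ and $\eta\beta\in(0,1]$. There is $c>0$ such that for every $T\ge1$ there are a dimension $d$, a starting point, and a $\beta$-smooth, $\mu$-strongly convex loss on $\mathbb R^d$ with*
$$\mu=c\beta T^{-\chi}\qquad\text{and}\qquad F(\mathbf x_T)-F^\star>c\beta\|\mathbf x_0-\mathbf x^\star\|^2\ge2c\Delta.$$

On this loss, $\|\mathbf g_t\|^2\ge2\mu\delta_T\gtrsim\beta\Delta T^{-\chi}$ for all $t\le T$. We may also take $R^2=2\Delta/\mu$, which gives $\delta_T\gtrsim\beta R^2T^{-\chi}$. So parts (a) and (c) of Theorem 2 are tight.

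Together with part (b), the theorem shows that any sufficiently small fixed relative accuracy takes $\Theta(\kappa^{1/\chi})$ rounds in the worst case, where $\kappa=\beta/\mu$. It also rules out any dimension-free convex rate in terms of $\beta\|\mathbf x_0-\mathbf x^\star\|^2$ alone.

The rest of this section proves Theorem 3. We show that if no hard loss exists, a system of weights certifies this. Three kinds of single-parameter behavior then force all the weights to vanish.

### A. From Single Parameters to a Loss

A *track* is a pair of real sequences $(x_t,g_t)_{t\ge0}$ such that a parameter started at $x_0$ and given the derivatives $g_t$ passes through the values $x_t$. The test is scale invariant, so a multiple of a track is a track. In frozen rounds, $g_t$ is arbitrary.

We use the indices $\{0,\dots,T,\star\}$ and set $x_\star=g_\star=0$. The *slack* of a track is
$$Q(t,s)=g_t(x_t-x_s)-\frac{(g_t-g_s)^2}\beta-\mu(x_t-x_s)^2.$$

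We need the interpolation theorem of Taylor, Hendrickx and Glineur [11, Thm. 4]. For $0\le\mu<\beta$, finitely many triples $(\mathbf x_t,\mathbf g_t,f_t)$ are the points, gradients and values of a $\beta$-smooth, $\mu$-strongly convex function if and only if, for all $t,s$,
$$f_s-f_t+\langle\mathbf g_t,\mathbf x_t-\mathbf x_s\rangle\ge\frac\mu2\|\mathbf x_t-\mathbf x_s\|^2+\frac{\|\mathbf g_t-\mathbf g_s-\mu(\mathbf x_t-\mathbf x_s)\|^2}{2(\beta-\mu)}. \tag{6}$$
For $\mu\le\beta/4$, the inequality $(a-b)^2\le\frac32a^2+3b^2$ bounds the right side by $\|\mathbf g_t-\mathbf g_s\|^2/\beta+\mu\|\mathbf x_t-\mathbf x_s\|^2$.

**Lemma 2.** *Let $0<\mu\le\beta/4$ and $\lambda>0$. Suppose that $\delta_T\le\lambda\|\mathbf x_0-\mathbf x^\star\|^2$ for all $\beta$-smooth, $\mu$-strongly convex losses and all starting points. Then there are weights $W(t,s)\ge0$ on pairs $t\ne s$, not all zero, and a number $w\ge0$, such that*
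$$w+\sum_sW(\star,s)\le\sum_tW(t,\star), \tag{7}$$
$$\sum_{t\ne s}W(t,s)\big[Q(t,s)+f_s-f_t\big]\le\lambda wx_0^2. \tag{8}$$
*Here (8) holds for every track or pointwise limit of tracks, and every real vector $f$ with $f_T\ge f_\star$.*

*Proof.* To a track and an arbitrary $f$, assign the vector with entries $Q(t,s)+f_s-f_t$ and one further entry $f_T-f_\star-\lambda x_0^2$. Since tracks can be scaled, finite sums of these vectors form a convex cone.

Suppose some sum has only positive entries. Use its tracks as coordinates, and the sum of its vectors $f$ as function values. Then (6) holds, so these data come from a loss with minimizer $0$. By induction on $t$, the algorithm follows the tracks on this loss. The last entry then contradicts the hypothesis.

The cone is therefore disjoint from the open positive orthant. Separation gives a nonzero $(W,w)\ge0$ whose inner product with every vector of the cone is at most zero. This yields (8), which passes to limits. The zero track with $f_\star=-1$ and all other $f_t=0$ yields (7). Finally, (7) shows that $W\ne0$. ∎

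### B. Grouping the Weights by Scale

We will choose constants in the following order, all independent of $T$: a small $\varepsilon$ with $\varepsilon^2\le\beta/32$, large integers $k_0$ and $P$, a large dyadic $t_0$, and small $\xi,\lambda\le1$. Hidden constants do not depend on these choices. Put
$$\nu=\xi T^{-\chi},\qquad\mu=\varepsilon^2\nu,\qquad\theta(k)=k^{-\zeta}+\nu k^\chi.$$
Then $\mu\le\beta/32$, $\theta\le2$ on $[1,T]$, and $k/\theta(k)$ is increasing. It suffices to refute the hypothesis of Lemma 2, so assume that $W$ and $w$ exist.

The *lag* of a pair $(t,s)$ is $h=|t-s|$, with $h=\infty$ if either index is $\star$. For dyadic $v\in[t_0,T]$, define the block $B_v=[v,2v)$. A pair is *near in block $v$* if $t\in B_v$ and $h<v/2$. Pairs that are near in no block are *far*.

Let $\Phi$ be the total weight of the far pairs. Let $\Phi_v$ be the weight of those with $t$ or $s$ in $[v/2,4v)$. Then $w\le\Phi$ and $\sum_v\Phi_v\le6\Phi$. Writing $W\{\cdot\}$ for the weight of a set of pairs, define
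$$m_v=\frac1v\sum_{\text{near in }v}W(t,s)\,h,\qquad \Lambda_v=\max_{\text{dyadic }k\le v/2}\frac{k\,W\{t\in B_v,\ h\ge k\}}{v\,\theta(k)},$$
$$m=\sum_v\theta(v)m_v,\qquad\Lambda=\sum_v\theta(v)\Lambda_v.$$

The *neighbors* of $v$ are the blocks $v'\in[v/8,8v]$. Let $\bar m_v$ and $\bar\Lambda_v$ be the sums of $m_{v'}$ and $\Lambda_{v'}$ over the neighbors. Since $\theta(v')\asymp\theta(v)$, we have $\sum_v\theta(v)\bar m_v\lesssim m$ and $\sum_v\theta(v)\bar\Lambda_v\lesssim\Lambda$.

Let $\mathcal N_v$ be the set of pairs that are near in a neighbor of $v$. For dyadic $k$, those with $k\le h<2k$ have weight $\lesssim v\bar\Lambda_v\theta(k)/k$. Summing over dyadic $k\le T$ gives, for every real $\ell\ge1$,
$$\frac1v\sum_{\mathcal N_v}W\min(1,h/\ell)^2\lesssim\bar\Lambda_v\frac{\theta(\ell)}\ell, \tag{9}$$
$$\frac1v\sum_{\mathcal N_v}Wh\min(1,h/P)\lesssim\bar\Lambda_v(P^{-\zeta}+\xi). \tag{10}$$

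### C. A Parameter That Never Freezes

Take $x_t=(1-\beta/4)^t$, $g_t=\beta x_t/4$ and $f_t=\beta x_t^2/8$. All updates have the same sign, so this is a track. It satisfies
$$Q(t,s)+f_s-f_t=(\beta/16-\mu)(x_t-x_s)^2\ge0.$$
For $t<t_0$, this is at least a positive number depending only on $\beta$ and $t_0$. By (8), choosing $\lambda$ small in terms of $t_0$ ensures that $W\{t<t_0\}\le\Phi/4$.

By (7), $W\{t=\star\}\le\Phi/2$. Every other far pair has $t\in B_v$ and $h\ge v/2$ for some $v$. For a given $v$, such pairs weigh at most $2\theta(v/2)\Lambda_v$. Hence
$$\Phi\lesssim\Lambda. \tag{11}$$

### D. A Parameter That Leaves, Sleeps and Returns

The second kind of track has positive slack at long lags.

**Lemma 3.** *For suitable $\varepsilon$ and $k_0$, and all $t_0\ge2k_0^2/\varepsilon$, we have $\Lambda\le C_1m$. The constant $C_1$ does not depend on $P,t_0,\xi$ or $T$.*

*Proof.* Fix a block $v$ and a dyadic $k$ with $k_0\le k\le v/2$. Starting from $x_0=0$, prescribe three phases.

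1. Take $k/8$ updates equal to $1$, followed by a cancelling update. The latter has size $O(1)$, so the parameter stops at $X=k/8-O(1)$.
2. Sleep until the first active round $r\ge k/2$.
3. Take the update $-8X/k$ in $k/8$ consecutive active rounds, starting at $r$. All later updates are zero.

At round $r$ we have $A\lesssim\alpha^{ck^{1-\rho}}$, so the third phase wakes the parameter if $k_0$ is large. By Lemma 1(c), the parameter is back at $0$ by round $5k/8+O(k^\rho)<k$.

During the sleep, let $\varphi_t$ be $k^{-\rho}$ times the distance from $t$ to the nearest active round. Elsewhere let $\varphi_t=0$. Define
$$g_t=p\varphi_t-u_t,\qquad p=\varepsilon\theta(k)k^{2\zeta}.$$
Since $\varphi$ vanishes in active rounds, this is a track. It is supported in $[0,k)$, and it has $x_t=X$ wherever $\varphi_t>0$. By construction and Lemma 1(c),
$$|u_t|\lesssim1,\quad\sum_s(x_s-X)_+\lesssim1,\quad0\le\varphi_t\lesssim1,\quad|\varphi_{t+1}-\varphi_t|\le k^{-\rho},\quad\sum_t\varphi_t\gtrsim k.$$
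Taking $k_0^\zeta\ge\varepsilon^{-2}$, we also have
$$\frac1\varepsilon\le p\le2\varepsilon k,\qquad\frac1p\le\frac{\theta(k)}\varepsilon,\qquad\frac{\mu k}p\le\varepsilon,\qquad\frac{p\,\theta(k^\rho)}{k^\rho}\le2\varepsilon\theta(k). \tag{12}$$
The last bound uses both parts of (1), the second of which gives $\theta(k^\rho)\le2k^{-\rho\zeta}$.

Delay this track by each integer $a\in[v/2,2v)$, padding it with zeros, and add up the slacks at a fixed pair $(t,s)$. The sum vanishes unless $t$ or $s$ lies in $[v/2,4v)$. At most $2k$ delays contribute, and the terms obey the following bounds.

- The terms $p\varphi_t(X-x_s)$ sum to at least $-Cp$. If $t\in B_v$ and $h\ge k$, they sum to $pX\sum\varphi\gtrsim pk^2$.
- The terms $|u_t(x_t-x_s)|$ sum to $O(k\min(h,k))$.
- The terms $(g_t-g_s)^2$ sum to $O\big(k+p^2k\min(1,h/k^\rho)^2\big)$.
- The terms $(x_t-x_s)^2$ sum to $O(k\min(h,k)^2)$.

Apply (8) with $f=0$ to each delayed track, sum, and divide by $pkv$:
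$$\frac kvW\{t\in B_v,h\ge k\}\lesssim\frac1v\sum W\Big[\frac{\min(h,k)}p+p\min\Big(1,\frac h{k^\rho}\Big)^2+\frac{\mu k^2}p\min\Big(1,\frac hk\Big)^2\Big].$$
The sum is over pairs with $t$ or $s$ in $[v/2,4v)$.

The near pairs in this sum belong to $\mathcal N_v$. By (9) and (12), they contribute $\lesssim\theta(k)(\bar m_v/\varepsilon+\varepsilon\bar\Lambda_v)$. For far pairs, (12) bounds the bracket by $4\varepsilon k$. They therefore contribute $\lesssim\varepsilon k\Phi_v/v\le\varepsilon\theta(k)\Phi_v/\theta(v)$.

For the remaining scales $k<k_0$, the definitions give directly
$$\frac{k\,W\{t\in B_v,h\ge k\}}{v\,\theta(k)}\le k_0m_v+\frac{k_0^2\Phi_v}v\le k_0m_v+\frac{\varepsilon\Phi_v}{\theta(v)}.$$

Taking the maximum over $k$, we obtain
$$\Lambda_v\lesssim\varepsilon\bar\Lambda_v+\varepsilon\Phi_v/\theta(v)+(k_0+1/\varepsilon)\bar m_v.$$
Multiply by $\theta(v)$, sum over $v$, and use (11). This gives $\Lambda\le C\varepsilon\Lambda+C(k_0+1/\varepsilon)m$. Fix $\varepsilon$ so that $C\varepsilon\le\frac12$. ∎

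### E. A Parameter That Wakes for One Step

The third kind of track has positive slack at short lags.

**Lemma 4.** *If $t_0$ is large enough in terms of $P$, then $m\lesssim(P^{-\zeta}+t_0^{-\zeta}+\xi)\Lambda$.*

*Proof.* Choose a level $n$ with $(n/2)^q\ge P$. Start at $x_0=1$. After any number of zero updates, take a tiny update and then a cancelling update. Sleep until the level reaches $n$, and take the update $-1$ in the next active round $r$. All later updates are zero.

The gaps just before and after $r$ both have length at least $P$. So $\psi_t=(1-|t-r|/P)_+$ vanishes in every active round except $r$. Letting the tiny update tend to zero gives the limit of tracks
$$(x_t,g_t)=\begin{cases}(1,\ \psi_t),&t\le r,\\(0,\ (1-\beta/4)\psi_t),&t>r.\end{cases}$$
This limit is available for every $r$ beyond some $r_0(P)$. Take $t_0\ge\max(2r_0(P),4P)$. Put $f_t=(1-\beta/8)x_t$ and $\psi_\star=0$, and regard $\star$ as larger than $r$.

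Suppose $r$ *separates* $t$ and $s$, meaning that exactly one of them is at most $r$. If $\psi_t$ and $\psi_s$ were both $1$, then in either order we would have
$$Q(t,s)+f_s-f_t=\beta/8-\beta/16-\mu\ge\beta/32.$$
In fact both are within $\min(1,h/P)$ of $1$. So the true value is at least $\beta/32-C\min(1,h/P)$. If $r$ does not separate the pair, the value is at least $-(\psi_t-\psi_s)^2/\beta$.

Now sum over the integers $r\in[v/2,4v)$. Any pair is separated by at most $\min(h,4v)$ of them, and a pair that is near in block $v$ by exactly $h$. Also $\sum_r(\psi_t-\psi_s)^2\lesssim P\min(1,h/P)^2$. The sum is therefore at least
$$\frac\beta{32}\,h\,\mathbf 1[\text{near in }v]-C\min(h,v)\min(1,h/P).$$
It is zero for near pairs outside $\mathcal N_v$.

Summing (8) over $r$ and using (10) and $\lambda w\le\Phi$, we get
$$m_v\lesssim\Phi+(P^{-\zeta}+\xi)\bar\Lambda_v.$$
Multiply by $\theta(v)$ and sum over $v$. Since $\sum_v\theta(v)\lesssim t_0^{-\zeta}+\xi$, the lemma follows from (11). ∎

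*Proof of Theorem 3.* Fix $\varepsilon$, $k_0$ and $C_1$ by Lemma 3. Choose $P$, $t_0$ and $\xi$ so that Lemma 3 applies and Lemma 4 gives $m\le\Lambda/(2C_1)$. Then choose $\lambda$ as in Section V-C.

The two lemmas give $\Lambda\le\Lambda/2$. Hence $\Lambda=m=0$, and $\Phi=0$ by (11). So $W=0$, contradicting Lemma 2.

Some $\beta$-smooth loss with strong convexity constant $\varepsilon^2\xi T^{-\chi}$ therefore has $\delta_T>\lambda\|\mathbf x_0-\mathbf x^\star\|^2$. Take $c=\min(\varepsilon^2\xi,\lambda)$. The last inequality of the theorem follows from $\Delta\le\frac\beta2\|\mathbf x_0-\mathbf x^\star\|^2$. ∎

## VI. Additional Related Work

**Performance Estimation.** Treating convergence proofs as weighted sums of interpolation inequalities is the idea behind performance estimation [11], [12]. Lemma 2 adapts this duality to a controller that depends on the trajectory. The adaptation works because the controller treats each parameter separately and ignores scale.

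**Products of Projections.** Many small steps can carry an iterate far while dissipating little energy. This principle also underlies the divergent products of projections in [13]. There the order of the steps is chosen freely, whereas ours must come from the test and obey the growth law.

## VII. Discussions

**A Shared Calendar Does Better.** Suppose that, besides following its own timer, every parameter is updated in the rounds $\lceil n^{1+q}\rceil$, $n=0,1,\dots$. This adds $O(T^{1/(1+q)})$ transmissions per parameter, the order that a stable parameter already pays. Each such round is a full gradient step, and by (2) no other round increases the loss. Under Assumption 1 alone, we therefore get
$$\min_{t\le T}\|\mathbf g_t\|^2\lesssim\frac{\Delta}{\eta T^{1/(1+q)}}.$$
For APF this gives $T^{-1/2}$, and $O(\kappa^2)$ rounds for fixed accuracy on strongly convex losses. By Theorems 1 and 3, APF with private timers alone attains neither bound.

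**Relation to the Original Guarantee.** Our results do not contradict Theorem 2 of [1], which uses Assumption 4 of that paper and obtains convergence from vanishing learning rates. In the instance of Theorem 1(b), the derivatives skipped in one period are bounded but can sum to order $t^\rho$. That assumption therefore does not follow from the controller.

**Threshold Decay.** The implementation in [1] lowers $\gamma$ during training. In our instances every passed test has $E=0$, and every failed test has $|E|\ge\gamma A$ for the initial $\gamma$. For Theorem 3 this is ensured by restricting the cone in Lemma 2 to the tracks we use. The lower bounds thus survive any such decay.

**Scope.** The lower bounds are worst-case statements, and their constants depend on $\eta\beta$. The loss in Theorem 3 comes from a separation argument, and its dimension may grow with $T$. We do not treat learning rates that shrink with $T$, gradient noise, multiple local steps, or the randomized variants APF# and APF++.

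## VIII. Conclusion

With exact gradients and a fixed learning rate, APF raises the worst-case round complexity on strongly convex losses from $\kappa$ to $\kappa^3$. On non-convex losses it slows the rate from $1/T$ to $1/\log T$, and any faster power-law growth of the periods loses convergence. A sparse calendar of synchronizations shared by all parameters improves both rates while keeping the same order of traffic for stable parameters.
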